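\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}

\newtheorem{mypro}{Proposition}
\newtheorem{mytho}{Theorem}
\newtheorem{mydef}{Definition}

\def\bE{{\mathbb{E}}}
\def\bR{{\mathbb{R}}}
\def\btheta{\boldsymbol\theta}
\def\eps{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimal Sub-sampling of Approximate Data:\\ A Short Proof from One Variance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_t\in\bR^r$ be a stationary process with locally Lipschitz lagged covariances, whose monomials of degree $\le 2$ decorrelate at an integrable rate. Suppose that it is observed only through a process $Y^\eps_t$ within $L^4$ distance $\rho(\eps)$. Azencott, Ren and Timofeyev showed that $N\sim\rho^{-3}$ observations at time step $\Delta\sim\rho$ estimate its mean and lagged covariances with $L^2$ error $O(\rho)$. We derive this from a single variance bound and a pointwise inequality, which replaces their fourth order expansion of the empirical mean. One example then proves that the speed $\rho$ and the time span $\rho^{-2}$ are optimal for these estimators, in the worst case over such pairs of processes.
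\end{abstract}

\section{Introduction}

A stochastic model often has to be fitted to data which it describes only approximately. This happens when a homogenized equation is fitted to a multiscale system, or when realized volatilities stand in for true volatilities. In these \emph{indirect observability} situations the model $X_t$ is the limit, as $\eps\to0$, of the observed process $Y^\eps_t$. One must then decide how many observations $N(\eps)$ to retain, and at which time step $\Delta(\eps)$. For Gaussian limits this question was studied in \cite{ABT10,ABT11,ABJT13}. The non-Gaussian case is due to Azencott, Ren and Timofeyev \cite{ART}, who later adapted their approach to the Heston model \cite{Heston}.

The main result of \cite{ART} is its Theorem 1 (we use the numbering of the arXiv version). It concerns stationary processes with locally Lipschitz covariances and an integrable decorrelation rate, approximated in $L^4$ at speed $\rho(\eps)$. It states that the schemes $N\sim\rho^{-3}$, $\Delta\sim\rho$ give empirical means and lagged covariances with $L^2$ error $O(\rho)$, and that neither this speed nor the time span $N\Delta$ can be improved in general. The proof in \cite{ART} is the only one known to us.

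The delicate point in that proof is the mean correction of the empirical covariance. It is a product of two empirical means, so that its $L^2$ norm is a fourth moment. In \cite[Appendix A]{ART} this moment is expanded as a sum over four time indices, and four families of terms are bounded separately. Such expansions are a classical tool for weakly dependent sequences (see, e.g., \cite{DL}). Here no expansion is needed. The square of an empirical mean never exceeds the empirical second moment, and the latter is already known to concentrate. Inequality \eqref{key} below turns this remark into the required bound. The upper bounds then use the decorrelation hypothesis in only one estimate, for the variance of a stationary average.

For optimality, \cite{ART} proposes the example $Y^\eps_t=(1+\rho)X_t$ and omits the computation. We give the perturbation a random sign, in the spirit of the usual two-point method for lower bounds \cite[Chapter 2]{Tsy}. The mean square error then splits exactly into two terms, one governing the time span and the other the speed. Some change of example is needed, as section \ref{sec:comments} shows. Our remaining ingredients are not new. The H\"older estimate for replacing $X$ by $Y^\eps$ comes from \cite{ABJT13,ART}. Bounding a variance by a sum of covariances is standard and is also done in \cite{ART}. The Gaussian variance computation goes back to Bartlett \cite{Bartlett}.

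Sections \ref{sec:setup} and \ref{sec:estimators} recall the hypotheses and the estimators. Section \ref{sec:upper} contains the whole argument for the upper bounds. Section \ref{sec:main} states the main theorem, proves its optimality assertions, and derives the consequence for parameter estimators. Section \ref{sec:comments} compares our formulation with that of \cite{ART}. No result of \cite{ART} is used in the proofs.

\section{Indirect Observability Setup}
\label{sec:setup}

\paragraph{Notations.} For a vector or matrix $M$, let $\|M\|$ be the largest absolute value of its entries and $M^*$ its transpose. If $M$ is random, put $\|M\|_p=(\bE\|M\|^p)^{1/p}$. The coordinates of $X_t$ are $X_t(i)$. For two functions of $\eps$, the symbol $\sim$ means that their ratio has a finite positive limit as $\eps\to0$. The average of a sequence is written
\[
\av{a}=\frac1N\sum_{n=1}^N a_n .
\]

\paragraph{Basic hypotheses.} The unobservable process $X_t\in\bR^r$, $t\ge0$, is strictly stationary, with mean $\mu$ and lagged covariances $K(u)=\bE(X_0X_u^*)-\mu\mu^*$. The observable processes $Y^\eps_t\in\bR^r$ need not be stationary. For a time interval $J$, let $F_J$ be the set of \emph{monomials} $X_s(i)$ and $X_s(i)X_t(j)$ with $s,t\in J$. As in \cite{ART}, we assume the following.

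\begin{itemize}
\item[(H1)] \emph{Approximation in $L^4$.} There are a constant $\nu$ and a positive function $\rho(\eps)\to0$ such that, for all $t$ and $\eps$,
\[
\|X_t\|_4\le\nu,\qquad \|Y^\eps_t\|_4\le\nu,\qquad \|Y^\eps_t-X_t\|_4\le\rho(\eps).
\]
\item[(H2)] \emph{Regularity in the lag.} $K$ is locally Lipschitz. We call $\lambda(A)$ its Lipschitz constant on $[0,A+1]$.
\item[(H3)] \emph{Integrable decorrelation rate.} There is a positive, continuous, decreasing function $f$ with $I(f)=\int_1^\infty f(T)\,dT<\infty$ such that
\[
|\Cov(Z,Z')|\le f(T)
\]
whenever $Z\in F_J$, $Z'\in F_{J'}$, and the intervals $J,J'$ are separated by a gap $T>0$.
\end{itemize}
In \cite{ART}, $\mu$ and $K$ are also assumed to depend smoothly on an unknown parameter $\btheta$ in an open set $\Theta\subset\bR^p$. This parameter will play no role until Theorem \ref{th:param}.

\section{Estimators Based on Lagged Moments of Order $\le2$}
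\label{sec:estimators}

\begin{mydef}
An \emph{adaptive sub-sampling scheme} consists of a time step $\Delta=\Delta(\eps)>0$ and an integer $N=N(\eps)$ such that $\Delta\to0$ and $S=N\Delta\to\infty$ as $\eps\to0$. We call $S$ its \emph{time span}.
\end{mydef}

\begin{mydef}
Given a lag $u\ge0$, let $\kappa$ be the integer nearest to $u/\Delta$, and let $v=\kappa\Delta$ be the rounded lag. The \emph{observable estimators} of $\mu$ and $K(u)$ are
\begin{equation}\label{estimators}
\bar Y^\eps=\av{Y^\eps_{n\Delta}},\qquad
\hat K^\eps_Y(u)=\av{Y^\eps_{n\Delta}(Y^\eps_{n\Delta+v})^*}-\av{Y^\eps_{n\Delta}}\,\av{Y^\eps_{n\Delta+v}}^* .
\end{equation}
The same formulas applied to $X$ define $\bar X^\eps$ and $\hat K^\eps_X(u)$.
\end{mydef}

\section{$L^2$-consistency of Sub-sampled Moments Estimators}
\label{sec:upper}

In this section we assume (H1) and (H3), and we fix $\eps$, $A>0$, $N\ge1$ and $0<\Delta\le1$. The case $Y^\eps=X$, $\rho=0$ is allowed.

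\subsection{Averages of Monomials}

\begin{mypro}\label{pr:monomials}
Let $Z_0\in F_{[0,A+1]}$. Let $Z_n$ be the same monomial with its times shifted by $n\Delta$, and let $Z^\eps_n$ be obtained from $Z_n$ by substituting $Y^\eps$ for $X$. Then
\[
\|\av{Z^\eps}-\bE Z_0\|_2\le C\,(\rho+S^{-1/2}),
\]
where $C$ depends only on $A$, $\nu$, $I(f)$.
\end{mypro}

\begin{proof}
The identity $yy'-xx'=(y-x)y'+x(y'-x')$ and H\"older's inequality give $\|Z^\eps_n-Z_n\|_2\le2\nu\rho$ in degree two. In degree one the bound is $\rho$. Hence $\|\av{Z^\eps}-\av{Z}\|_2\le(1+2\nu)\rho$.

The sequence $Z_n$ is stationary, with variance at most $B=\nu^2+\nu^4$. Since $Z_k\in F_{[k\Delta,\,k\Delta+A+1]}$, the Cauchy--Schwarz inequality and (H3) give $|\Cov(Z_0,Z_k)|\le g(k\Delta)$, where
\[
g(T)=B\quad\text{for } T\le A+2,\qquad g(T)=\min\{B,f(T-A-1)\}\quad\text{for } T>A+2.
\]
As $g$ is nonincreasing,
\[
\Var\av{Z}\le\frac2N\sum_{k\ge0}g(k\Delta)
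\le\frac2S\Big(B\Delta+\int_0^\infty g(T)\,dT\Big)
\le\frac{2(A+3)B+2I(f)}{S}.
\]
The triangle inequality concludes the proof.
\end{proof}

\subsection{The Mean Correction}

For any real numbers $a_1,\dots,a_N$ and any $\sigma\ge0$,
\begin{equation}\label{key}
\av{a}^2\;\le\;\sigma\,|\av{a}|+|\av{a^2}-\sigma^2| .
\end{equation}
Indeed, if $|\av a|\le\sigma$, the first term on the right suffices. Otherwise that term is at least $\sigma^2$, so the right side is at least $\av{a^2}\ge\av a^2$.

\begin{mypro}\label{pr:upper}
For every $u\in[0,A]$, with rounded lag $v$,
\begin{equation}\label{upper}
\|\bar Y^\eps-\mu\|_2+\|\hat K^\eps_Y(u)-K(v)\|_2\le C\,r\,(\rho+S^{-1/2}),
\end{equation}
where $C$ depends only on $A$, $\nu$, $I(f)$.
\end{mypro}

\begin{proof}
Subtracting $\mu$ from both processes leaves the two errors unchanged. It preserves (H1), with $2\nu$ in place of $\nu$. It preserves (H3), with $(1+2\nu)^2f$ in place of $f$, because each new monomial is a constant plus a linear combination of old ones whose coefficients have absolute sum at most $1+2\nu$. So we may take $\mu=0$.

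Fix $i,j$ and put $a_n=Y^\eps_{n\Delta}(i)$, $b_n=Y^\eps_{n\Delta+v}(j)$, $\eta=\rho+S^{-1/2}$. Since $v\le A+1$, Proposition \ref{pr:monomials} shows that each of
\[
\av a,\qquad \av b,\qquad \av{a^2}-K_{ii}(0),\qquad \av{b^2}-K_{jj}(0),\qquad \av{ab}-K_{ij}(v)
\]
has $L^2$ norm at most $C\eta$. Apply \eqref{key} to $a$ with $\sigma^2=K_{ii}(0)\le\nu^2$, and to $b$ with $\sigma^2=K_{jj}(0)\le\nu^2$. It follows that $\av a^2$ and $\av b^2$ have $L^2$ norm at most $(1+\nu)C\eta$. So does $\av a\av b$, since $2|\av a\av b|\le\av a^2+\av b^2$. Therefore
\[
\|\av{ab}-\av a\av b-K_{ij}(v)\|_2\le(2+\nu)C\eta .
\]
We have now bounded every entry of the two errors, and each error has at most $r^2$ entries.
\end{proof}

\section{Optimal Sub-sampling under Indirect Observability}
\label{sec:main}

The following is Theorem 1 of \cite{ART}, with its optimality assertions written out. The last sentence of (III) is an addition.

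\begin{mytho}\label{th:main}
\emph{(I) Speed of convergence.} Assume (H1)--(H3), fix $A>0$, and take any scheme with
\begin{equation}\label{scheme}
N(\eps)\sim\rho(\eps)^{-3},\qquad\Delta(\eps)\sim\rho(\eps),\qquad\text{so that}\qquad S(\eps)\sim\rho(\eps)^{-2}.
\end{equation}
Then, for all small $\eps$,
\begin{equation}\label{speed}
\sup_{0\le u\le A}\|\hat K^\eps_Y(u)-K(u)\|_2\le C\rho(\eps),\qquad
\|\bar Y^\eps-\mu\|_2\le C\rho(\eps).
\end{equation}
For a given dimension $r$, Lipschitz constant $\lambda(A)$ and limits of $N\rho^3$ and $\Delta/\rho$, the constant $C$ is determined by $A$, $\nu$, $I(f)$.

\smallskip\noindent
\emph{(II) Optimality of the speed.} For every $r$ and every positive function $\rho(\eps)\to0$, there is a setup satisfying (H1)--(H3), with $\|Y^\eps_t-X_t\|_4=\rho(\eps)$ for small $\eps$, in which every adaptive scheme and every lag $u\ge0$ satisfy
\begin{equation}\label{optimal}
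\liminf_{\eps\to0}\frac{\|\hat K^\eps_Y(u)-K(u)\|_2}{\rho(\eps)}>0,\qquad
\liminf_{\eps\to0}\frac{\|\bar Y^\eps-\mu\|_2}{\rho(\eps)}>0.
\end{equation}

\smallskip\noindent
\emph{(III) Optimality of the time span.} In the setup of (II), any adaptive scheme which attains an $L^2$ error $O(\rho)$, for the mean or for a single lag, has $\liminf\rho^2S>0$. If it attains this error uniformly over the lags in $[0,A]$, then also $\Delta=O(\rho)$ and $\liminf\rho^3N>0$.
\end{mytho}

Before proving the theorem we construct the setup of (II). It suffices to treat $r=1$, since one can repeat the same coordinate $r$ times. Let $U_t$ be the stationary Ornstein--Uhlenbeck process, that is, the centered Gaussian process with covariance $e^{-|u|}$. Let $\xi=\pm1$ be a fair sign independent of $U$. Put
\begin{equation}\label{example}
X_t=1+U_t,\qquad Y^\eps_t=(1+\delta\xi)X_t,\qquad \delta=\frac{\min\{\rho(\eps),1\}}{\|X_0\|_4}.
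\end{equation}
If a parametrized model is wanted, the mean of $X_t$ can serve as $\btheta$.

\begin{mypro}\label{pr:lower}
The setup \eqref{example} satisfies (H1)--(H3). For every adaptive scheme and every fixed $u\ge0$, one has for all small $\eps$
\begin{equation}\label{lower}
\|\bar Y^\eps-\mu\|_2^2\ge\frac1S+\delta^2,\qquad
\|\hat K^\eps_Y(u)-K(u)\|_2^2\ge\frac1{2S}+e^{-2u}\delta^2 .
\end{equation}
\end{mypro}

\begin{proof}
(H1) and (H2) are clear. The third moments of $U$ vanish, and the Gaussian fourth moment formula reads
\begin{equation}\label{wick}
\Cov(U_sU_t,U_{s'}U_{t'})=e^{-|s-s'|-|t-t'|}+e^{-|s-t'|-|t-s'|}.
\end{equation}
So $U$ satisfies (H3) with rate $2e^{-T}$. A monomial in $X$ is a constant plus at most three monomials in $U$, so $X$ satisfies (H3) with rate $18e^{-T}$.

Let $R$ be a square integrable function of the process $X$. For constants $\alpha\ge1$, $\beta$, $m$, averaging over $\xi$ gives
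\begin{equation}\label{sign}
\bE\big[((\alpha+\beta\xi)R-m)^2\big]=\bE\big[(\alpha R-m)^2\big]+\beta^2\,\bE[R^2]\ \ge\ \Var R+\beta^2(\bE R)^2 .
\end{equation}
This applies to both estimators, because
\[
\bar Y^\eps=(1+\delta\xi)\bar X^\eps,\qquad \hat K^\eps_Y(u)=(1+\delta^2+2\delta\xi)\hat K^\eps_X(u).
\]
It remains to estimate the means and variances of $\bar X^\eps$ and $\hat K^\eps_X(u)$. For $q=1,2$, put $V_q=N^{-2}\sum_{n,n'=1}^Ne^{-q|n-n'|\Delta}$. As $\Delta\to0$ and $S\to\infty$, dominated convergence gives
\[
SV_q=\Delta\sum_{|k|<N}\Big(1-\frac{|k|\Delta}{S}\Big)e^{-q|k|\Delta}\longrightarrow\int_\bR e^{-q|t|}\,dt=\frac2q .
\]
Since $\bar X^\eps$ has mean $1$ and variance $V_1$, the first bound in \eqref{lower} follows from \eqref{sign}.

Next, $\hat K^\eps_X(u)=W-P$, with $W=\av{U_{n\Delta}U_{n\Delta+v}}$ and $P=\av{U_{n\Delta}}\av{U_{n\Delta+v}}$. We have $\bE W=e^{-v}$, and dropping the last term of \eqref{wick} gives $\Var W\ge V_2$. Both factors of $P$ are centered Gaussian variables of variance $V_1$, so $\|P\|_2\le\sqrt3\,V_1$ by H\"older's inequality. Hence
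\[
\bE\hat K^\eps_X(u)\to e^{-u},\qquad
\big(\Var\hat K^\eps_X(u)\big)^{1/2}\ge\sqrt{V_2}-\sqrt3\,V_1=\frac{1+o(1)}{\sqrt S},
\]
and \eqref{sign} yields the second bound.
\end{proof}

\paragraph{Proof of Theorem \ref{th:main}.}
By (H2), $\|K(v)-K(u)\|\le\lambda(A)\Delta$ when $u\le A$ and $\Delta\le1$. Under \eqref{scheme} we have $\Delta\sim\rho$ and $S^{-1/2}\sim\rho$, so (I) follows from \eqref{upper}.

In \eqref{lower}, the terms in $\delta^2\sim\rho^2$ prove (II), and the terms in $1/S$ prove the first assertion of (III). Finally, the lags $0$ and $\Delta/3$ both round to $0$, so they share the same estimator. For small $\eps$ the triangle inequality thus gives
\begin{equation}\label{step}
\sup_{0\le u\le A}\|\hat K^\eps_Y(u)-K(u)\|_2\ge\tfrac12\,|K(0)-K(\Delta/3)| .
\end{equation}
The right side equals $(1+o(1))\Delta/6$. A uniform error $O(\rho)$ therefore forces $\Delta=O(\rho)$, and then $\rho^3N=(\rho^2S)(\rho/\Delta)$ stays bounded away from zero. \qed

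\medskip
We also recover Theorem 2 of \cite{ART}. Call $X_t$ \emph{sparsely parametrized} if $\btheta=G(\Psi)$, where $G:\bR^p\to\bR^p$ is smooth and each coordinate of $\Psi$ is an entry of $\mu$, of some $K(u)$, or of some $\bE(X_0X_u^*)$. Let $\hat\Psi^\eps$ be the vector of the corresponding empirical quantities in \eqref{estimators}.

\begin{mytho}\label{th:param}
Assume (H1)--(H3), let $X_t$ be sparsely parametrized, and use a scheme of the form \eqref{scheme}. Then $\hat\btheta^\eps=G(\hat\Psi^\eps)$ tends to $\btheta$ in probability. If the open set $\Theta$ lies in a Euclidean ball $\Lambda$ of finite radius, then for each $\btheta\in\Theta$
\[
\|1_\Lambda(\hat\btheta^\eps)\,\hat\btheta^\eps-\btheta\|_2=O(\rho(\eps)).
\]
\end{mytho}

\begin{proof}
We have $\|\hat\Psi^\eps-\Psi\|_2=O(\rho)$. For means and covariances this is \eqref{speed}, and for uncentered moments it follows from Proposition \ref{pr:monomials} and (H2). The first claim follows by continuity of $G$. Since $\btheta$ is interior to $\Lambda$, the bounded function $H(z)=1_\Lambda(G(z))G(z)$ agrees with the smooth function $G$ near $\Psi$. So there is a constant $L$ with $\|H(z)-\btheta\|\le L\|z-\Psi\|$ for all $z\in\bR^p$. Take $z=\hat\Psi^\eps$.
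\end{proof}

\section{Comparison with the Original Formulation}
\label{sec:comments}

The following comments are not needed for the proofs above.

\paragraph{Meaning of optimality.} The proof in \cite{ART} understands the best achievable speed generically, as a speed which cannot be improved on the whole class of setups. This is what (II) asserts. Optimality cannot hold for each individual setup. For $r=1$ and $Y^\eps_t=X_t+\rho$, one has $\hat K^\eps_Y=\hat K^\eps_X$. Proposition \ref{pr:upper}, applied to $X$ itself, then gives a covariance error $O(\rho^2)$ when $\Delta\sim\rho^2$ and $S\sim\rho^{-4}$.

\paragraph{The constant.} The statement in \cite{ART} names only $A$, $\nu$, $I(f)$. Its proof, like ours, also involves $r$, $\lambda(A)$ and the proportionality constants in \eqref{scheme}. Here $r$ enters only when passing from entries to matrices. The dependence on the Lipschitz constant and on $\lim\Delta/\rho$ cannot be removed. Indeed, the processes $U_{\lambda t}$ with $\lambda\ge1$ all admit the same $\nu$ and $f$, while for them the right side of \eqref{step} is $(1+o(1))\lambda\Delta/6$.

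\paragraph{The decorrelation hypothesis.} The appendix of \cite{ART} works with $\int_0^\infty f$, and its Step 3 decorrelates one factor from a product of three, a case not listed in (H3). The proof above uses only $\int_1^\infty f$ and monomials of degree at most two.

\paragraph{The random sign.} With the deterministic perturbation of \cite{ART}, rounding the lag can cancel the bias. Take $X=U$, $Y^\eps=(1+\rho)U$ and $u>0$. Put $w=u+2\log(1+\rho)$, and choose $\Delta=w/\lceil\rho^{-1/2}\rceil$ and $S\ge\rho^{-4}$. Since $w-u=o(\Delta)$, the rounded lag is $w$ for small $\eps$. Moreover $(1+\rho)^2K(w)=K(u)$. By Proposition \ref{pr:upper},
\[
\|\hat K^\eps_Y(u)-K(u)\|_2=(1+\rho)^2\,\|\hat K^\eps_X(u)-K(w)\|_2=O(\rho^2).
\]
So that example does not give \eqref{optimal} for all schemes at a fixed positive lag. Identity \eqref{sign} rules out such cancellations.

\section{Conclusions}

Under (H1)--(H3), the $L^2$ errors of the sub-sampled mean, and of the sub-sampled covariances at bounded lags, are $O(\rho+\Delta+S^{-1/2})$. The three terms come from the approximation of the data, the rounding of the lag, and the variance of a stationary average. By \eqref{key}, the mean correction needs no probabilistic estimate of its own. In the single setup \eqref{example}, all three terms are present in the largest error over an interval of lags. Among the schemes which guarantee the optimal speed $\rho$ uniformly on such an interval, those of the form \eqref{scheme} therefore minimize both the time span and the number of observations, up to constant factors.

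\begin{thebibliography}{9}

\bibitem{ABJT13} R. Azencott, A. Beri, A. Jain, I. Timofeyev, Sub-sampling and parametric estimation for multiscale dynamics, \emph{Commun. Math. Sci.} 11 (2013).

\bibitem{ABT10} R. Azencott, A. Beri, I. Timofeyev, Adaptive sub-sampling for parametric estimation of Gaussian diffusions, \emph{J. Stat. Phys.} 139 (2010).

\bibitem{ABT11} R. Azencott, A. Beri, I. Timofeyev, Parametric estimation of stationary stochastic processes under indirect observability, \emph{J. Stat. Phys.} 144 (2011).

\bibitem{ART} R. Azencott, P. Ren, I. Timofeyev, Parametric estimation from approximate data: non-Gaussian diffusions, arXiv:1501.05370 (2015).

\bibitem{Heston} R. Azencott, P. Ren, I. Timofeyev, Realized volatility and parametric estimation of Heston SDEs, arXiv:1706.04566 (2017).

\bibitem{Bartlett} M. S. Bartlett, On the theoretical specification and sampling properties of autocorrelated time-series, \emph{Suppl. J. Roy. Statist. Soc.} 8 (1946).

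\bibitem{DL} P. Doukhan, S. Louhichi, A new weak dependence condition and applications to moment inequalities, \emph{Stochastic Process. Appl.} 84 (1999).

\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\end{thebibliography}

\end{document}
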